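# Fundamental limits for community detection on spread-out Euclidean graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In many networks the vertices have known locations and only nearby vertices can be linked. For the geometric stochastic block model, which describes this situation, the threshold for exact recovery is known, but the threshold for weak recovery at bounded degree has remained open. This paper determines it in the spread-out regime, where the average degree is fixed and the number $N$ of vertices within connection range grows, arbitrarily slowly. In every dimension $d\ge2$ and for any number of communities, we prove that the mutual information, the optimal accuracy and the weak recovery threshold are asymptotically those of the block model without geometry. The proof uses an interpolation in which translation invariance takes the place of convexity.

We also give an algorithm that approaches the optimal accuracy on $n$ vertices in time $e^{O(N)}n$, without side information. For slowly growing $N$, it reaches the information-theoretic threshold in almost linear time, even when that threshold is below the Kesten–Stigum bound.

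## 1 Introduction

The theory of sparse community detection mostly concerns graphs in which any two vertices may be joined. Spatial networks behave differently. Short cycles have positive density, and the labels of distant vertices can only be compared through long chains of local comparisons, along which errors accumulate.

**Geometric block model.** We study the model of Abbe, Baccelli and Sankararaman (2021), with $q$ communities. The positions $x_i$ form a Poisson process of intensity $tN$ on the torus $(\mathbb R/L\mathbb Z)^d$. The labels $\sigma_i\in[q]$ are independent with law $\pi$. Given these, pairs are joined independently with probability

$$
\frac1N\,W_{\sigma_i\sigma_j}(x_i-x_j). \tag{1}
$$

The positions, edges and parameters are known, and the goal is to estimate the labels. The average degree is proportional to $t$ and does not depend on $N$. The limit $N\to\infty$ is the spread-out limit of percolation theory (Penrose, 1993).

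We compare (1) with the *block model* on $n$ vertices. It has no positions, and each pair independently receives an edge with an observed mark in $dz$ with probability

$$
\frac tn\,W_{\sigma_i\sigma_j}(z)\,dz. \tag{2}
$$

If $W(z)=J(z)B$ for a probability density $J$ and a matrix $B$, the marks are uninformative. Then (2) is the usual sparse stochastic block model with matrix $tB$.

### 1.1 Applications

Our results show that (1) and (2) have the same weak recovery threshold $t_c$. In these examples, $\pi$ is uniform, $W=JB$, and $B$ has entries $c_{\rm in}>0$ on the diagonal and $c_{\rm out}>0$ elsewhere. The Kesten–Stigum value is

$$
t_{\rm KS}=\frac{q\,(c_{\rm in}+(q-1)c_{\rm out})}{(c_{\rm in}-c_{\rm out})^2}.
$$

**Two communities.** By Massoulié (2014) and Mossel, Neeman and Sly (2015, 2018), the geometric threshold is $t_c=t_{\rm KS}$, whatever the shape $J$ and the dimension $d\ge2$.

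**More communities.** We also obtain $t_c=t_{\rm KS}$ for $q=3,4$ at large degree (Mossel, Sly and Sohn, 2023), and for $q=3$ at every degree by a recent preprint (OpenAI, 2026). For $c_{\rm in}<c_{\rm out}$ and any $q$, the threshold is given by the variational formula of Coja-Oghlan et al. (2018).

**Computational gaps.** For large $q$ there are parameters with $t_c<t_{\rm KS}$ (Banks et al., 2016; Abbe and Sandon, 2018). Between these values, recovery in the block model is conjectured to be hard (Decelle et al., 2011). In the geometric model it takes linear time for large fixed $N$, and polynomial time for $N=O(\log n)$.

### 1.2 Comparison with Prior Work

Abbe, Baccelli and Sankararaman (2021) proved, for two communities, that weak recovery is impossible below a percolation threshold and possible at sufficiently high intensity. The location of the transition and the existence of a computational gap were left open. Their algorithm counts common neighbors, which almost no pair has in the spread-out regime. Information percolation gives further impossibility bounds (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). Sharp thresholds are known for exact recovery at logarithmic degree (Gaudio, Niu and Wei, 2024; Gaudio and Guan, 2025).

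On amenable graphs, El Alaoui and Montanari (2021) showed that local algorithms are nearly optimal if some labels are revealed. El Alaoui (2021) reached the threshold for $\mathbb Z_2$ synchronization on $\mathbb Z^d$ efficiently, given weak additional observations. He decodes blocks and aligns them with the multiscale method of Abbe et al. (2018). Our algorithm has the same two stages, but needs neither extra observations nor symmetry between communities.

Spatial and mean-field models have been compared by interpolation for diluted spin glasses (Franz and Toninelli, 2004), codes (Giurgiu, Macris and Urbanke, 2016) and rank-one estimation (Barbier et al., 2018). Those arguments use a convexity that fails for general sparse block models (Dominguez and Mourrat, 2024). We divide the vertices into known groups, keep one order parameter per group, and allow indefinite interactions between groups, as Behne and Reeves (2022) do for Gaussian observations.

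Our proof also uses the pinning method (Montanari, 2008; Coja-Oghlan et al., 2018) and a variant of the concentration theorem of Barbier and Panchenko (2022). Classifying held-out vertices follows Mossel, Neeman and Sly (2016). We prove the versions that we need.

## 2 Fundamental Limits

**Assumption 1.** The following are fixed.

- A) The dimension $d\ge2$, the parameter $t>0$, and a prior $\pi$ on $[q]$ with positive entries.
- B) A bounded measurable kernel $W:\mathbb R^d\to[0,\infty)^{q\times q}$ that vanishes outside $[-R,R]^d$ and satisfies $W(z)=W(z)^\top=W(-z)$. For some $\rho>1$ and all $z$, $\max_{a,b}W_{ab}(z)\le\rho\min_{a,b}W_{ab}(z)$.

Throughout, $N,L\to\infty$ means $\min\{N,L\}\to\infty$, with no condition on the relative rates. Our first result concerns the mutual information between the labels and the graph $G$.

**Theorem 1.** *Under Assumption 1, the following limits exist and are equal:*

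$$
\lim_{N,L\to\infty}\frac{I_{\rm geo}(\sigma;G\mid x)}{tNL^d}=\lim_{n\to\infty}\frac{I_{\rm block}(\sigma;G)}{n}.
$$

We measure an estimate of $n$ labels by its normalized agreement

$$
A(\hat\sigma,\sigma)=\max_{\tau}\frac1{qn}\sum_{i=1}^n\frac{\mathbf 1\{\tau(\hat\sigma_i)=\sigma_i\}}{\pi_{\sigma_i}},
$$

where $\tau$ ranges over permutations of $[q]$. One permutation must serve the whole graph. Blind guessing gives $1/q$. Let $\mathrm{acc}_{\rm geo}$ and $\mathrm{acc}_{\rm block}$ be the suprema of $\mathbb EA$ over all estimators.

Suppose that each label in the block model is revealed with probability $\varepsilon$. Proposition 8 shows that the posterior distribution of one label has a limiting law $p_t$ as $n\to\infty$ and then $\varepsilon\downarrow0$. This is a probability measure on the simplex. Define

$$
\alpha(t)=\frac1q\int\max_a\frac{m(a)}{\pi_a}\,p_t(dm),\qquad t_c=\inf\{t:\alpha(t)>1/q\}.
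$$

The function $\alpha$ is nondecreasing. Call $t$ *regular* if $s\mapsto p_s$ is weakly continuous at $t$. All but countably many $t$ are regular.

**Theorem 2.** *Under Assumption 1, for every regular $t$,*

$$
\lim_{N,L\to\infty}\mathrm{acc}_{\rm geo}=\lim_{n\to\infty}\mathrm{acc}_{\rm block}=\alpha(t).
$$

*For every $t$, both upper limits are at most $\alpha(t)$.*

**Corollary 3.** *In both models, the optimal accuracy tends to $1/q$ if $t<t_c$, and its lower limit exceeds $1/q$ if $t>t_c$.*

For the second claim, choose a regular $t'\in(t_c,t)$ and keep each edge with probability $t'/t$. This turns the geometric parameters $(t,N)$ into $(t',Nt/t')$.

The condition $d\ge2$ is necessary. For $d=1$ and slowly growing $N$, the graph splits into small components, whose labels cannot be aligned in a symmetric model.

For large fixed $N$, Theorem 2 gives the accuracy up to an error that vanishes as $N$ grows. We do not claim that it is exactly $1/q$ below $t_c$. For asymmetric models this can fail, since the number of triangles at a vertex can depend on its label.

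### 2.1 Proof Outline

We first interpolate between (1) and (2) on a torus of fixed size, changing the observation channel one pair at a time. The derivative of the entropy depends on the empirical laws of the posterior marginals in different regions. After a few uniformly chosen labels are revealed, these laws concentrate. Translation invariance makes their means equal, so the derivative vanishes asymptotically and its sign is irrelevant. Cutting a large torus into boxes then gives Theorem 1 and the upper bounds on accuracy.

To attain these bounds we must do without revealed labels. They have little entropy, so they barely affect the predicted neighborhood of a new vertex. That prediction is a mixture of $q$ Poisson processes, and a finite mixture determines its components. The graph in a box therefore determines the components up to their order. A multiscale procedure aligns the orders across boxes.

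The full proofs are in Appendices A and B.

## 3 Optimality of Local Decoding

For functions on the vertices, write $\langle f,g\rangle=N^{-1}\sum_jf(j)g(j)$ and $\|f\|^2=\langle f,f\rangle$. Let $\mathrm{Poi}(f)$ be the law of the Poisson process with intensity $f(j)/N$ at vertex $j$. Given marginals $m_j$ and a location $x$, define the *profiles*

$$
f^x_a(j)=\big(W(x-x_j)\,m_j\big)_a,\qquad a\in[q]. \tag{3}
$$

Their limiting distances are given by

$$
\Delta_{ab}^2=t\iint\big((W(z)m)_a-(W(z)m)_b\big)^2\,dz\,p_t(dm).
$$

Put $a$ and $b$ in the same *class* if $\Delta_{ab}=0$. Let $q'$ be the number of classes and $\Delta$ the least positive $\Delta_{ab}$, with $\Delta=1$ if $q'=1$.

The algorithm has constants $M,\ell,\kappa$. Set $t_1=(1-3/M)t$ and $t_2=(1-2/M)t$.

1. **Set up.** Draw once, independently and uniformly, an integer $n_0\in[t_1N\ell^d,t_2N\ell^d)$, a number $\varepsilon_0\in[0,N^{-1/10}]$ and a point $x_*\in[0,\ell)^d$. Assign each vertex to one of $M$ random folds. The *sites* are the points $u\in\kappa\mathbb Z^d\cap[2\ell,L-2\ell]^d$. Site $u$ has the cell $u+[0,\kappa)^d$ and the box $u-x_*+[0,\ell)^d$.
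2. **Guess.** For each site $u$ and fold $k$, choose at random $n_0$ training vertices in the box and outside fold $k$. Sample their labels from the posterior given their induced graph. Treat an $\varepsilon_0$-random subset of the sampled labels as true, and compute the resulting marginals. Form their profiles $f'_{u,k,a}$ at $u$, extended by zero off the training set. Keep a maximal $\Delta/2$-separated list of these profiles.
3. **Align.** Match the fold-1 lists of adjacent sites by nearest distance, and reconcile these matchings using Lemma 12. At each site, match the other folds to fold 1 by nearest distance.
4. **Classify.** For a fold-$k$ vertex in the cell of $u$, find the profile $g$ in the list of $(u,k)$ under which its training neighbors have the largest $\mathrm{Poi}(g)$ probability. Output the aligned index of $g$.

Whenever a step is undefined, the algorithm makes an arbitrary choice. We count arithmetic operations and evaluations of $W$ at unit cost.

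**Theorem 4.** *Under Assumption 1, let $t$ be regular and $\delta>0$. There are constants $M,\ell,\kappa,C,N_0$ such that, for all $N,L\ge N_0$, the algorithm satisfies $\mathbb EA(\hat\sigma,\sigma)\ge\alpha(t)-\delta$. Its expected running time is at most $e^{CN}n$, where $n=tNL^d$.*

## 4 Conclusion

In the spread-out regime, restricting edges to nearby vertices costs no accuracy in dimension two or more. When $N=O(\log n)$, the optimal accuracy can also be approached in polynomial time.

Two questions remain. For symmetric models with $t<t_c$, is the limiting accuracy exactly $1/q$ at large fixed $N$? Above the Kesten–Stigum bound, when can the dependence of the running time on $N$ be made polynomial?

## Appendix A. Proofs of the Fundamental Limits

### A.1 Kernel Models

A *kernel model* has $n$ vertices with i.i.d. observed positions and independent labels of law $\pi$. Each pair independently receives an edge with mark in $dy$ with probability $(t/n)\,w_{\sigma_i\sigma_j}(x_i,x_j,y)\,\nu(dy)$. We use the following kernels.

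- **Block model:** $w=W(y)$, with $\nu$ Lebesgue measure on $[-R,R]^d$ and irrelevant positions.
- **$K$ copies:** positions are uniform on $[K]$, and $w=K\mathbf 1\{x=x'\}W(y)$.
- **Torus or box of side $\ell>2R$:** positions are uniform, there are no marks, and $w=\ell^dW(x-x')$. This is (1) given $n$, with $t=n/(N\ell^d)$.

We also allow mixtures, in which an observed coin selects one of two kernels for each pair. We take $n$ and $N$ large enough that all edge probabilities are at most $1/2$.

There are two kinds of side information. With $U_i$ i.i.d. uniform on $[0,1]$, the *revealed labels* are $S_\varepsilon=\{(i,\sigma_i):U_i\le\varepsilon\}$. For $v\in V=[1/\rho,1]^q$, *flags at rate* $s\le1/2$ are conditionally independent variables $Y_i\sim\mathrm{Bernoulli}(sv_{\sigma_i})$.

Let $\mathcal F_\varepsilon$ consist of $S_\varepsilon$ and all other observations, and let $m_i=m_i^\varepsilon$ be the law of $\sigma_i$ given $\mathcal F_\varepsilon$. By Jensen's inequality, more observations can only increase $\mathbb Eg(m_1)$ for convex $g$.

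Put $\chi(s)=s\log s-s+1$ and $\chi_v(m)=\chi(v\cdot m)$. The convex functions $\chi_v$, $v\in V$, span a dense subspace of the continuous functions on the simplex. Indeed, suppose that a signed measure annihilates them, and differentiate in $v$ at $s\mathbf 1$ with $1/\rho<s<1$. Every derivative of $\chi$ is nonzero at $s$, so all moments of the measure vanish.

**Lemma 5.** *Delete edges independently, with known probabilities that depend only on the pair and the positions. Suppose that $n\gamma$ edges are deleted in expectation. Then $H(\sigma\mid\mathcal F_\varepsilon)$ increases by at most $Cn\gamma$. If the deletion rule is exchangeable and $\bar m$ denotes the new marginals, then for convex Lipschitz $g$,*

$$
\mathbb Eg(m_1^\varepsilon)\le\mathbb Eg(\bar m_1^{2\varepsilon})+C_g\sqrt{\gamma/\varepsilon}.
$$

*The constants depend only on $\rho$ and $g$.*

*Proof.* Let $E$ be the deleted edges and $\bar{\mathcal F}_\varepsilon$ the remaining data. The increase is $I(\varepsilon)=I(\sigma;E\mid\bar{\mathcal F}_\varepsilon)$. It is at most the expected relative entropy between the conditional law of $E$ under the true labels and its conditional law when all labels equal $1$. Both laws are products over pairs, with a bounded likelihood ratio on each pair. Each pair thus contributes at most a constant times its deletion probability.

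Differentiating in $\varepsilon$ gives $-I'(\varepsilon)=nI(\sigma_1;E\mid\bar{\mathcal F}_\varepsilon)/(1-\varepsilon)$. Hence some $\varepsilon'\in[\varepsilon,2\varepsilon]$ has $I(\sigma_1;E\mid\bar{\mathcal F}_{\varepsilon'})\le C\gamma/\varepsilon$. Apply Pinsker's inequality at $\varepsilon'$, and use monotonicity in $\varepsilon$ on both sides. ∎

### A.2 Concentration of the Marginals

Let $\eta=n^{-1/4}$ and $e(\varepsilon)=H(\sigma_1\mid\mathcal F_\varepsilon)$. Call $\varepsilon\in[0,1/2]$ *stable* if $e(\varepsilon)-e(\varepsilon+\eta)\le n^{-1/10}$. The integral of this difference is at most $\eta\log q$. Thus

$$
\text{the unstable values of }\varepsilon\text{ have measure at most }n^{-3/20}\log q. \tag{4}
$$

**Lemma 6.** *Consider a kernel model or mixture, possibly with flags. The following hold uniformly over stable $\varepsilon$, bounded $t$ and mixture weights, with $c=1/(40q)$.*

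*(a) For fixed $k$, the expected total variation distance between the posterior of $(\sigma_1,\dots,\sigma_k)$ and $m_1\otimes\dots\otimes m_k$ is $O(n^{-1/20})$.*

*(b) Uniformly over measurable sets $D$ of positions,*

$$
\mathbb E\sup_{v\in V}\Big|\frac1n\sum_i\mathbf 1_D(x_i)\chi_v(m_i)-\mathbb E\,\mathbf 1_D(x_1)\chi_v(m_1)\Big|=O(n^{-c}).
$$

*(c) Uniformly over polynomials $g(x,m)$ in $m$ of bounded degree with bounded measurable coefficients, $n^{-1}\sum_ig(x_i,m_i)-\mathbb Eg(x_1,m_1)\to0$ in $L^1$.*

*Proof.* (a) Passing from $\varepsilon$ to $\varepsilon+\eta$ amounts to revealing an independent random set $T$, which contains each vertex with probability $\eta/(1-\varepsilon)$. With probability $1-O(1/n)$, it contains at least $k$ vertices. By exchangeability,

$$
I(\sigma_1;\sigma_2,\dots,\sigma_k\mid\mathcal F_\varepsilon)\le n^{-1/10}+O(1/n).
$$

The chain rule and Pinsker's inequality give (a).

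(b) Fix $v$, and draw new flags $Y_i$ at rate $\eta$ on the vertices in $D$. Let $\tilde m_i$ be the law of $\sigma_i$ given $\mathcal F_\varepsilon$ and $Y_{<i}$. The flags can be simulated from $(T,\sigma_T)$. Stability therefore gives $\mathbb E|\tilde m_i-m_i|=O(n^{-1/20})$.

Let $Z=\log\big(\mathbb P(Y\mid\mathcal F_\varepsilon)/\mathbb P_0(Y)\big)$, where $\mathbb P_0$ is the conditional law of the flags when $v=\mathbf 1$. The chain rule writes $Z$ as a sum of $n$ bounded terms. Given $\mathcal F_\varepsilon$ and $Y_{<i}$, the $i$th term has mean $\mathbf 1_D(x_i)(\eta\chi_v(\tilde m_i)+O(\eta^2))$. The martingale part has variance $O(n)$, so

$$
\mathbb E\Big|\frac Z{n\eta}-\frac1n\sum_i\mathbf 1_D(x_i)\chi_v(m_i)\Big|=O(n^{-1/20}).
$$

We next show that $\operatorname{Var}Z=O(n)$. The variable $Z$ is a difference of two log partition functions over the labelings compatible with $S_\varepsilon$. Normalize each edge factor to lie in $[1/\rho,1]$, and each flag factor by its value at $v=\mathbf 1$. Every non-edge factor is $1-O(1/n)$. Generate the model from one independent variable per vertex and one per pair.

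- Resampling a pair changes each log partition function by $O(1)$ with probability $O(1/n)$, and by $O(1/n)$ otherwise.
- Resampling a vertex changes it by $O(1+\deg+\deg')$, where $\deg$ and $\deg'$ are the old and new degrees. To see this, remove the pair factors at that vertex. Its own sum then factors out and lies between two positive constants.

The degrees have bounded second moments, so the Efron–Stein inequality gives the claim. Hence $Z/(n\eta)$ has standard deviation $O(n^{-1/4})$. This proves (b) for fixed $v$ with error $O(n^{-1/20})$. A net of $V$ with mesh $n^{-c}$ gives the supremum.

(c) Approximate each monomial uniformly by combinations of the $\chi_v$, and write each coefficient as an integral of indicators. ∎

### A.3 Comparison of the Two Models

**Proposition 7.** *Fix $\varepsilon\in[0,1/4]$ and the flag parameters, if any, and let $t_n\to t$. Then $H(\sigma\mid\mathcal F_\varepsilon)/n$ converges. The limit is the same for the block model and for the torus of any fixed side $\ell>2R$.*

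*Proof.* Let $w^0$ be the block kernel, and let $w^1$ be the kernel of the torus or of $K$ copies. Let each pair use $w^1$ with probability $\theta$ and $w^0$ otherwise. Write $\mathcal G$ for all data except the coin and observation of the pair $\{1,2\}$. Write $I(w)$ for the information about $\sigma$, given $\mathcal G$, in an observation of this pair through $w$. Then

$$
\frac d{d\theta}H(\sigma\mid\mathcal F_\varepsilon)=\binom n2\big(I(w^0)-I(w^1)\big). \tag{5}
$$

For a matrix $B$, let $|B|$ be its largest entry and $\hat B=B/|B|$. The outcome "no edge" contributes $O(n^{-2})$ to $I(w)$. With $w=w(x_1,x_2,y)$, it follows that

$$
nI(w)=t\,\mathbb E\int|w|\Big(\chi(\hat w_{\sigma_1\sigma_2})-\chi\big(\mathbb E[\hat w_{\sigma_1\sigma_2}\mid\mathcal G]\big)\Big)\nu(dy)+O(1/n).
$$

In particular, $nI(w)$ is bounded. Define

$$
\Gamma(B;m,m')=|B|\Big(\sum_{a,b}\pi_a\pi_b\chi(\hat B_{ab})-\chi(m^\top\hat Bm')\Big),\qquad\Gamma(0;m,m')=0.
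$$

On matrices satisfying the ratio bound of Assumption 1, $\Gamma$ is Lipschitz and homogeneous of degree one in $B$.

Restoring the pair $\{1,2\}$ changes the posterior by $O(1/n)$ in expected total variation. So for stable $\varepsilon$, Lemma 6(a) gives

$$
nI(w)=t\,\mathbb E\int\Gamma\big(w(x_1,x_2,y);m_1,m_2\big)\,\nu(dy)+O(n^{-c}). \tag{6}
$$

Suppose first that $w$ depends on the positions only through a finite partition. For a part $D$, let $\hat p_D=n^{-1}\sum_i\mathbf 1_D(x_i)\delta_{m_i}$. By exchangeability, up to $O(1/n)$ the marginals enter (6) through terms

$$
\mathbb E\iint\chi(m^\top\hat Bm')\,\hat p_D(dm)\,\hat p_{D'}(dm').
$$

Since $\hat Bm'\in V$, Lemma 6(b) lets us replace $\hat p_D$ by its mean, and then $\hat p_{D'}$ by its mean, at a cost $O(n^{-c})$.

The mixture is invariant under translations of the torus, or permutations of the copies. Hence $m_1$ is independent of $x_1$, and $\mathbb E\hat p_D=\mathbb P(x_1\in D)\,\mathrm{Law}(m_1)$. We may therefore replace $(m_1,m_2)$ in (6) by independent copies $(m,m')$ of $m_1$ that are independent of the positions. For the torus kernel the same holds with error $o(1)$: in (6), approximate $w$ in $L^1$ by its averages over a fine grid.

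By homogeneity, each of the three kernels now gives the same value,

$$
t\,\mathbb E\int\Gamma(W(z);m,m')\,dz.
$$

Thus the leading terms in (5) cancel. Integrate over $\theta$, and average the revelation probability over $[\varepsilon,\varepsilon+n^{-1/10}]$. This averaging changes the entropy per vertex by $O(n^{-1/10})$. By (4), the unstable values contribute $O(n^{-1/20})$. The entropy per vertex of the block model therefore differs from that of the torus by $o(1)$, and from that of $K$ copies by $O_K(n^{-c})$.

It remains to prove that the block-model entropy per vertex $h_n(t)$ converges. Isolating surplus vertices and thinning edges, Lemma 5 gives, for $1/2\le n/n'\le2$,

$$
|h_n(t)-h_{n'}(t')|\le C\big(|n/n'-1|+|t-t'|\big). \tag{7}
$$

With $Kn$ vertices, the $K$ copies are independent block models given their sizes, which have mean $n$ and variance $O(n)$. Hence $|h_{Kn}-h_n|=O_K(n^{-c})$. Summing the case $K=2$ gives $\sup_j|h_{2^jn}-h_n|=O(n^{-c})$.

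Fix an integer $K_0\ge2$. For any $n,n'$ there are $i,j\ge0$ and an integer $K\in[K_0,2K_0)$ such that $2^iKn/(2^jn')\in(1-1/K_0,1]$. By (7), $\limsup_{n,n'\to\infty}|h_n-h_{n'}|\le C/K_0$. So $h_n(t)$ is Cauchy, and (7) also covers $t_n\to t$. ∎

**Proposition 8.** *There is a probability measure $p_t$ with the following property. Given a continuous $g$ and $\gamma>0$, every sufficiently small $\varepsilon>0$ satisfies*

$$
\limsup_{n\to\infty}\Big|\mathbb Eg(m_1^{\varepsilon_n})-\int g\,dp_t\Big|\le\gamma
$$

*whenever $t_n\to t$ and $\varepsilon_n\in[\varepsilon,3\varepsilon]$. This holds simultaneously for the block model and for all fixed tori.*

*Proof.* Let $G_n(\varepsilon)=\mathbb E\chi_v(m_1^\varepsilon)$. Add flags $Y$ at rate $\varepsilon$, and define $\tilde m_i$ as in Lemma 6. By the chain rule,

$$
Q_n(\varepsilon):=\mathbb E\chi(v_{\sigma_1})-\frac{I(\sigma;Y\mid\mathcal F_\varepsilon)}{n\varepsilon}=\frac1n\sum_i\mathbb E\chi_v(\tilde m_i)+O(\varepsilon),
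$$

where the constant depends only on $\rho$. The flags can be simulated from the additional labels revealed between levels $\varepsilon$ and $2\varepsilon$. Jensen's inequality thus gives

$$
G_n(\varepsilon)-C\varepsilon\le Q_n(\varepsilon)\le G_n(2\varepsilon)+C\varepsilon.
$$

By Proposition 7, applied with and without flags, $Q_n(\varepsilon)$ has a limit $Q(\varepsilon)$ common to all the models. Since $\limsup_nG_n(\varepsilon)$ is monotone, the sandwich shows that $Q(0+)$ exists. In every model, all limit points of $G_n(\varepsilon_n)$ lie in $[Q(\varepsilon/2)-C\varepsilon,\,Q(3\varepsilon)+3C\varepsilon]$.

This proves convergence for each $\chi_v$. Density of their span and compactness of the simplex give the result. ∎

Thinning edges shows that $\int g\,dp_t$ is nondecreasing in $t$ for continuous convex $g$. So $\alpha$ is nondecreasing. Applying this to $\chi_v$ with rational $v$ shows that all but countably many $t$ are regular.

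### A.4 Proof of Theorem 1

Tile the torus of side $L$ by boxes of side $\ell$. Delete the edges between boxes and the edges that touch the leftover region. This removes $O(1/\ell+\ell/L)$ edges per vertex. Each box is also obtained from a torus of side $\ell$ by deleting $O(1/\ell)$ edges per vertex, and it contains $(t+o(1))N\ell^d$ vertices with high probability.

By Lemma 5 and Proposition 7, the conditional entropy per vertex is within $O(1/\ell)+o(1)$ of the block-model limit. Let $\ell\to\infty$ and subtract from $H(\pi)$. ∎

### A.5 Proof of the Upper Bounds in Theorem 2

Take any estimator $\hat\sigma$ and reveal $S_\varepsilon$. The revealed set is independent of $(\hat\sigma,\sigma)$. It therefore estimates the agreement of each of the $q!$ relabelings with variance $O(1/(\varepsilon n))$. Selecting the apparently best one gives an estimator based on $\mathcal F_\varepsilon$ that needs no permutation. Hence

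$$
\mathbb EA(\hat\sigma,\sigma)\le\mathbb Eg(m_1^\varepsilon)+o(1),\qquad g(m)=\frac1q\max_a\frac{m(a)}{\pi_a}.
$$

For the block model, Proposition 8 finishes the proof.

For the geometric model, condition on $n$ and cut into boxes as in Section A.4. A box carries less information than the torus of the same side. By Lemma 5,

$$
\mathbb Eg(m_1^\varepsilon)\le\mathbb E_{\text{torus }\ell}\,g(m_1^{2\varepsilon})+C(\varepsilon\ell)^{-1/2}+o(1).
$$

Let $N,L\to\infty$, then $\ell\to\infty$, then $\varepsilon\downarrow0$. Since Proposition 8 holds for all $\ell$ simultaneously, the bound becomes $\alpha(t)$. ∎

## Appendix B. Analysis of the Algorithm

### B.1 The Neighborhood of a New Vertex

Consider a box or torus of fixed side, with edge probabilities (1) and $n\asymp N$ vertices. Let $\partial_x$ be the neighborhood of an additional vertex at $x$. Put $F_a^x(j)=W_{a\sigma_j}(x-x_j)$, so that the profile (3) is $f_a^x=\mathbb E[F_a^x\mid\mathcal F_\varepsilon]$. Write $\mathrm{Mix}(f)=\sum_a\pi_a\mathrm{Poi}(f_a)$.

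**Lemma 9.** *Uniformly over $x$ and stable $\varepsilon$, the law of $\partial_x$ given $\mathcal F_\varepsilon$ and the new label $a$ is within $o(1)$ of $\mathrm{Poi}(f_a^x)$ in expected total variation. Consequently, its law given $\mathcal F_\varepsilon$ is within $o(1)$ of $\mathrm{Mix}(f^x)$.*

*Proof.* Given all labels, the law of $\partial_x$ is within $O(1/N)$ of $\mathrm{Poi}(F_a^x)$. Listed in random order, this process equals $(j_1,\dots,j_k)$ with probability

$$
\frac{e^{-\langle1,F_a^x\rangle}}{k!\,N^k}\prod_{r=1}^kF_a^x(j_r).
$$

The mass $\langle1,F_a^x\rangle$ has variance $O(1/N)$, so it can be replaced by its conditional mean $\langle1,f_a^x\rangle$. For fixed $k$, Lemma 6(a) replaces the conditional mean of the product by $\prod_rf_a^x(j_r)$, with average error $o(1)$. The contribution of all $k$-tuples is at most $C^k/k!$, so we can sum over $k$. ∎

For families $f=(f_a)$ and $f'=(f'_a)$ in $L^2(\mu)$, let $\mathrm{dist}(f,f')$ be the Wasserstein-1 distance between $\sum_a\pi_a\delta_{f_a}$ and $\sum_a\pi_a\delta_{f'_a}$. The Hausdorff distance between the two families is at most $\mathrm{dist}(f,f')/\min_a\pi_a$. In the next lemma, Poisson intensities are taken with respect to $\mu$.

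**Lemma 10.** *For all $C,\gamma>0$ there is $\gamma'>0$ such that the following holds. If $\mu$ has mass at most $C$, all $f_a,f'_a$ take values in $[0,C]$, and $\mathrm{TV}(\mathrm{Mix}(f),\mathrm{Mix}(f'))\le\gamma'$, then $\mathrm{dist}(f,f')\le\gamma$.*

*Proof.* Both distances depend only on the image of $\mu$ under $(f,f')$. These images form a weakly compact set of measures on $[0,C]^{2q}$. Both distances are continuous on this set, the total variation by the series in the proof of Lemma 9. It therefore suffices to treat total variation zero.

In that case the generating functionals agree:

$$
\sum_a\pi_ae^{-\int gf_a\,d\mu}=\sum_a\pi_ae^{-\int gf'_a\,d\mu}\qquad\text{for all }0\le g\le1.
$$

Exponentials of distinct linear functionals are linearly independent, so $\mathrm{dist}(f,f')=0$. ∎

We apply the lemma with $\mu$ giving mass $1/N$ to each vertex within range of $x$. With high probability its mass is at most $t(2R)^d+1$. Thus $\gamma'$ does not depend on the size of the box.

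### B.2 The Local Step

For the analysis, let $f_{u,k,a}$ be the profiles that step 2 would produce from the *true* labels of the training vertices with $U_i\le\varepsilon_0$. For a family $f$ of profiles, set

$$
\mathrm{val}(f)=\frac1q\sum_{\omega}\max_a\mathrm{Poi}(f_a)(\omega).
$$

This is the normalized agreement of the maximum likelihood rule for the hypotheses $\mathrm{Poi}(f_a)$. The total variation between Poisson processes is at most the $L^1$ distance between their intensities. So $\mathrm{val}$ is Lipschitz in $\|\cdot\|$ when $\mu$ has bounded mass.

**Proposition 11.** *Let $t$ be regular and $\delta>0$. One can choose $M$, $\ell$ and any sufficiently small $\kappa$ so that, for large $N$, there is a set of admissible triples $(n_0,\varepsilon_0,x_*)$ of probability at least $1-\delta$ with the following property. Uniformly over admissible triples, for equal or adjacent sites $u,u'$, with probability $1-o(1)$ all $k,a,b$ satisfy:*

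1. $\|f_{u,k,a}-f_{u',1,a}\|\le\delta$;
2. $\big|\,\|f_{u,k,a}-f_{u,k,b}\|-\Delta_{ab}\big|\le\delta$;
3. *the families $f'_{u,k}$ and $f_{u,k}$ are within Hausdorff distance $\delta$.*

*Moreover, $\mathbb E\,\mathrm{val}(f_{u,k})\ge\alpha(t)-\delta$.*

*Proof.* Define

$$
\varphi(m)=\sum_a\pi_a\int(W(z)m)_a^2\,dz,\qquad\Phi(t)=t\int\varphi\,dp_t.
$$

Fix a small $\gamma>0$. By regularity, choose $M$ with $\Phi(t_1)\ge\Phi(t)-\gamma$. We then choose $\varepsilon\le\gamma$ small, $\ell$ large, $\kappa$ small and $N$ large, in this order. Constants $C$ do not depend on these choices.

With high probability the box has enough vertices. The training set is then a box model with $n_0$ vertices, in which the site has location $x_*$. Write $f,f'$ for $f_{u,k},f'_{u,k}$.

*Step 1: revealed labels barely affect a new neighborhood.* Add vertices to the box one at a time, and let $D_n$ be the positions and graph of the first $n$. The labels revealed at level $s$ among all $\lceil t_2N\ell^d\rceil$ vertices have entropy at most $\beta(s)$ per vertex, where

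$$
\beta(s)=-s\log s-(1-s)\log(1-s)+s\log q.
$$

By the chain rule, this entropy bounds the sum of the conditional informations carried about them by the successive neighborhoods. Since $t_2/(t_2-t_1)<M$, averaging over $n_0$ and $x_*$ gives

$$
\mathbb E_{n_0,x_*}\,I(\partial_{x_*};S_s\mid D_{n_0})\le M\beta(s). \tag{8}
$$

By (4), $\varepsilon_0$ is stable with probability $1-o(1)$. For each $n_0$, also fix a stable $\varepsilon_1\in[2\varepsilon,3\varepsilon]$, and let $\tilde f$ be the profiles at that level. Let $P$ be the law of $\partial_{x_*}$ given $D_{n_0}$.

Apply (8) with $s=N^{-1/10}$ and $s=3\varepsilon$, followed by Pinsker's inequality and Lemma 9. Averaging over the triple as well as the data, we get

$$
\mathbb E\,\mathrm{TV}(\mathrm{Mix}(f),P)=o(1),\qquad
\mathbb E\,\mathrm{TV}(\mathrm{Mix}(\tilde f),P)\le\sqrt{M\beta(3\varepsilon)}+o(1).
$$

The pair $(D_{n_0},f')$ has the same law as $(D_{n_0},f)$, so the first bound also holds for $f'$. By Lemma 10, if $\varepsilon$ is small enough in terms of $M$ and $\gamma$,

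$$
\mathbb E\,\mathrm{dist}(f',f)=o(1),\qquad\mathbb E\,\mathrm{dist}(f,\tilde f)\le\gamma. \tag{9}
$$

*Step 2: the profiles have nearly maximal norm.* Let $\Psi=\sum_a\pi_a\mathbb E\|f_a\|^2$, with the expectation conditional on the triple. By (9), and by integrating $x_*$ over the box,

$$
\mathbb E\Psi\ge\sum_a\pi_a\mathbb E\|\tilde f_a\|^2-C\gamma\ge t_1\,\mathbb E_{\rm box}\varphi(m_1^{\varepsilon_1})-C/\ell-C\gamma.
$$

The function $\varphi$ is convex. We may therefore lower $n_0$ to $\lceil t_1N\ell^d\rceil$ and $\varepsilon_1$ to $2\varepsilon$. Lemma 5 then replaces the box by the torus at level $\varepsilon$, at a cost $C(\varepsilon\ell)^{-1/2}$. For small $\varepsilon$ and large $\ell$, Proposition 8 gives

$$
\mathbb E\Psi\ge\Phi(t_1)-C\gamma\ge\Phi(t)-C'\gamma. \tag{10}
$$

*Step 3: comparison with a common reference.* The joint law of the boxes of $u$ and $u'$ is unchanged if we place them in a torus of side $3\ell$ with intensity $tN$. Given its number of vertices, fix a stable level in $[\varepsilon,2\varepsilon]$. Let $f^*$ be the profiles at $u$ computed from this whole torus at that level.

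The torus data contain the data defining $f$, apart from independent randomness. Jensen's inequality and Proposition 8 show that every triple satisfies

$$
\Psi\le\sum_a\pi_a\mathbb E\|f_a^*\|^2\le\Phi(t)+C\gamma. \tag{11}
$$

By (9)–(11) and Markov's inequality, there is a set of triples of probability at least $1-C\sqrt\gamma$ on which:

- $\varepsilon_0$ is stable;
- $\Psi\ge\Phi(t)-\sqrt\gamma$;
- the conditional mean of $\mathrm{dist}(f',f)$ tends to zero uniformly.

These are the admissible triples. Fix one. Property 3 follows at once.

Lemma 6(a) with $k=2$ shows that $\langle f_a,F_a-f_a\rangle$ has vanishing second moment, by conditioning on the box data. Conditioning on the torus data shows the same for $\langle f_a,F_a-f_a^*\rangle$. Subtracting gives $\langle f_a,f_a^*\rangle=\|f_a\|^2+o_{\mathbb P}(1)$. By Lemma 6(c), the squared norms concentrate. Hence, with probability $1-o(1)$,

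$$
\sum_a\pi_a\|f_a-f_a^*\|^2=\sum_a\pi_a\big(\|f_a^*\|^2-\|f_a\|^2\big)+o(1)\le C\sqrt\gamma. \tag{12}
$$

This holds for each fold, and also at $u'$.

Translations are continuous in $L^2(\mathbb R^d)$. For small $\kappa$, the law of large numbers therefore puts the reference profiles at $u$ and $u'$ within $\gamma$ of each other. By Lemma 6(c) and Proposition 8, $\|f_a^*-f_b^*\|^2$ is within $C\gamma$ of $\Delta_{ab}^2$ with high probability. Together with (12), these facts give properties 1 and 2 with error $C\gamma^{1/4}$.

Finally, by Lemma 9, $\mathbb E\,\mathrm{val}(f^*)$ is within $o(1)$ of the best agreement for an additional torus vertex whose own label is not revealed. Revealing that label with probability at most $2\varepsilon$ changes the agreement by $O(\varepsilon)$. Proposition 8 thus gives $\mathbb E\,\mathrm{val}(f^*)\ge\alpha(t)-C\gamma$. By (12), $\mathbb E\,\mathrm{val}(f)\ge\alpha(t)-C\gamma^{1/4}$. Taking $\gamma$ small completes the proof. ∎

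### B.3 Alignment

Call a family of events on a lattice *$r$-dependent* if any two subfamilies at $\ell^\infty$ distance greater than $r$ are independent.

**Lemma 12.** *Let $d\ge2$ and $r\ge3$. Suppose that each site $u$ of a finite cube in $\mathbb Z^d$ has an unknown permutation $\tau_u$ of $[q']$ and is good or bad. Badness is unobserved, is $r$-dependent, and has probability at most $p$. Each adjacent pair $(u,u')$ reports a permutation, which equals $\tau_{u'}\tau_u^{-1}$ if both sites are good and is otherwise arbitrary.*

*If $p\le p_0(d,r)$, a linear-time algorithm returns $(\hat\tau_u)$ such that, for one random permutation $\xi$ and every $u$,*

$$
\mathbb P(\hat\tau_u\ne\tau_u\xi)\le C(d,r)\,p.
$$

*Proof.* Let $b=9d(r+1)$. If the cube has side less than $b$, propagate the reports along a spanning tree. This is correct when no site is bad.

Otherwise, split each axis into intervals with lengths in $[b,2b)$. This divides the cube into blocks. The *window* of a block $B$ is the union of the blocks at $\ell^\infty$ distance at most one from it.

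Look for permutations $(\zeta_u^B)$ on the window that reproduce all its reports. If there are none, look for a cube $Y$ of side $r+1$ and permutations that reproduce all reports not touching $Y$. If this also fails, choose arbitrarily. The search takes constant time.

Call $B$ good if the bad sites in its window have pairwise distance at most $r$. They then lie in a cube $X$ of side $r+1$, and the search succeeds. We take $X$ or $Y$ to be empty when it is not needed.

Call a site of the window *clear* if none of its coordinates lies in the corresponding projection of $X$ or $Y$. Since $d\ge2$, every axis-parallel line through a clear site avoids $X\cup Y$. Changing one coordinate at a time therefore connects any two clear sites outside $X\cup Y$. So $(\zeta_u^B)^{-1}\tau_u$ has a single value $\tau_B$ on the clear sites.

For adjacent blocks $B,B'$, report the most frequent value of $(\zeta_u^{B'})^{-1}\zeta_u^B$ over $u\in B$. If both blocks are good, at most a fraction $4d(r+1)/b<1/2$ of these sites fail to be clear for both windows. The report is then $\tau_{B'}\tau_B^{-1}$.

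The blocks thus form a new instance of the same problem. Their badness is again $r$-dependent, because $r\ge3$ and $b>r$. A bad block requires two bad sites at distance greater than $r$. The probabilities at successive levels therefore satisfy $p_{j+1}\le(6b)^{2d}p_j^2$, and their sum is at most $2p$ for small $p$.

Solve the new instance recursively, and put $\hat\tau_u=\zeta_u^B\hat\tau_B$ for $u\in B$. This is correct if the top level and the windows of all ancestors of $u$ contain no bad site. The error probability is at most $(6b)^d\sum_jp_j$. The number of sites decreases geometrically with the level, so the total time is linear. ∎

### B.4 Proof of Theorem 4

Apply Proposition 11 with $\delta<\Delta/20$, and condition on an admissible triple.

Under properties 2 and 3, two guessed profiles near the same class are within $3\delta$ of each other. Two near different classes are at least $\Delta-3\delta$ apart. The list in step 2 therefore contains exactly one profile per class, within $2\delta$ of every true profile of that class. This defines a bijection $\tau_{u,k}$ from classes to list indices. If property 1 also holds, corresponding entries of two matched lists are within $5\delta$, and all other pairs are at least $\Delta-6\delta$ apart. The matching is then correct.

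Call $u$ good if properties 1–3 hold at $u$ for all folds and neighbors. This event depends only on the boxes and private randomness of $u$ and its neighbors. It is therefore $r$-dependent with $r=\lceil\ell/\kappa\rceil+3$, which does not depend on $N$. Its probability tends to one as $N\to\infty$, uniformly in $L$.

By Lemma 12, each site is good and correctly aligned with probability $1-o(1)$. By Cauchy–Schwarz, the remaining cells contain an expected fraction $o(1)$ of the vertices. A further fraction $O(\ell/L)$ lies in no cell.

The vertices of fold $k$ form a Poisson process independent of the training set of $(u,k)$ and its guess. By the Mecke formula, each may be treated as an additional vertex at a uniform point $x$ of the cell. Given its label $a$, Lemma 9 approximates its training neighborhood by $\mathrm{Poi}(f_a^x)$. For small $\kappa$, this is within $\delta$ of $\mathrm{Poi}(f_{u,k,a})$ in expected total variation. Under properties 2 and 3, which involve only the training data and the guess, it is within $C\delta$ of the Poisson law of the listed profile for the class of $a$.

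Identify each class with one of its labels. The maximum likelihood rule then has expected agreement at least $\mathbb E\,\mathrm{val}(f_{u,k})-C\delta$. On correctly aligned sites, a single permutation realizes this identification. Including the inadmissible triples, we obtain

$$
\mathbb EA(\hat\sigma,\sigma)\ge\alpha(t)-C\delta-o(1).
$$

Rescaling $\delta$ gives the accuracy claim.

There are $O(L^d)$ pairs $(u,k)$, and each requires sums over $q^{n_0}=e^{O(N)}$ labelings. The other steps take expected time $L^d\,\mathrm{poly}(N)$. ∎

### B.5 Proof of the Lower Bounds in Theorem 2

For the geometric model, the lower bound is Theorem 4.

For the block model, put $N=n/t$ and run the algorithm with a single site, drawing $n_0$ from $[t_1N,t_2N)$. A neighborhood is now a set of pairs $(j,z)$ consisting of a vertex and a mark. The profiles are $f_a(j,z)=(W(z)m_j)_a$, and $\mu$ is $1/N$ times the product of counting measure and Lebesgue measure on $[-R,R]^d$.

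Lemma 9 holds with an additional integration over the marks, and Lemma 10 already covers this $\mu$. The proof of Proposition 11 applies with the whole graph as the reference. In Step 2, Proposition 8 now applies directly, without the comparison of box and torus. Only the $M$ folds need to be aligned. The argument of Section B.4 then gives $\liminf_n\mathrm{acc}_{\rm block}\ge\alpha(t)$. ∎
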